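# FINITE TERMINATION OF THRESHOLDED LANDWEBER ITERATION WITH A DESIGNED PAIR OF DICTIONARIES

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known guarantees for thresholded Landweber iteration (TLI) give geometric convergence. We ask whether a sensing dictionary can make TLI reach the signal exactly, and how many measurements this costs. For sparsity $K\ge 2$ and $N\ge 2K$ atoms, we design the dictionary and the sensing dictionary together so that TLI recovers every $K$-sparse vector from noiseless data in $K^2+K+2$ steps, from every $K$-sparse start. The construction uses $O_K(N^{1-1/K}\ln^{1/K}N)$ measurements. The exponent is optimal for $K=2$. For every $K$ it is optimal within a class that contains our construction and all terminating pairs with circulant cross-Gram matrix. For general pairs with $M\le N/2$ measurements, the threshold sparsity for termination in a bounded number of steps is $\ln N/\ln(N/M)$, up to a factor $O(\ln\ln N)$. Neither the classical TLI nor its version with the Frobenius-optimal sensing dictionary terminates in this sense when $M<N$.

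## 1. INTRODUCTION

Sparse reconstruction seeks a vector $x$ with at most $K$ nonzero entries from data $y=\Phi x$, where $\Phi$ is an $M\times N$ dictionary. Under suitable conditions, orthogonal matching pursuit [1] and hard thresholding pursuit [2] return $x$ after finitely many steps, but they solve a least squares problem at each step. Thresholded Landweber iteration (TLI) [3] needs only matrix-vector products and thresholding, and its guarantees describe an error that tends to zero.

Building on Schnass and Vandergheynst [4], Huang, Wan, Gui and Yang [5] replaced the back-projection $\Phi^T$ in TLI by $\Psi^T$, where $\Psi$ is a sensing dictionary. They proved geometric convergence for 0–1 signals under a coherence condition. Their iteration has a freedom that the classical one lacks. The matrix $I-\Psi^T\Phi$ need not be symmetric, so its principal submatrices can be nilpotent without being zero. Can this remove the error altogether, on all supports at once, when $M$ is much smaller than $N$? To our knowledge this question has not been considered. We show that the answer is yes, and that the price is a number of measurements polynomial in $N$.

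The question leads to matrices of low rank with unit diagonal whose digraph has no cycle of length at most $K$. For $K=2$ these are fooling-set matrices. Their rank is at least $\sqrt n$ at order $n$ [6], and Friesen, Hamed, Lee and Theis [7] attained this up to a constant. For general $K$, the best construction we know of is the strong power of a directed cycle, due to Gadouleau and Riis [8]. Its rank is $n^{\ln K/\ln(K+1)}=n^{1-\Theta(1/(K\ln K))}$. We lower the exponent to $1-1/K$. We then convert such matrices into dictionaries on which the nonlinear iteration terminates, however widely the signal amplitudes vary.

Section 2 relates termination to short cycles. The dictionaries are constructed in Section 3, and the iteration is analyzed in Section 4. Lower bounds follow in Section 5. Section 6 works out a small example, and Section 7 states what remains open.

## 2. THRESHOLDED LANDWEBER ITERATION AND FINITE TERMINATION

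Throughout, $K\ge2$, $N\ge 2K$ and $\Omega=\{1,\dots,N\}$. A *pair* consists of $\Phi,\Psi\in\mathbb R^{M\times N}$, where the atoms $\phi_i$ have unit norm. A vector is $K$-sparse if it has at most $K$ nonzero entries. The iteration of [5] is

$$x^{(l+1)}=H_K\left(x^{(l)}+\Psi^T\left(y-\Phi x^{(l)}\right)\right),\tag{1}$$

where $H_K$ retains $K$ entries of largest magnitude, with ties broken arbitrarily. Put $G=\Psi^T\Phi$ and $E=I-G$. For $y=\Phi x$, the iteration becomes

$$x^{(l+1)}=H_K\left(x+E\left(x^{(l)}-x\right)\right).\tag{2}$$

We call the pair *$K$-terminating* if there is an $L$ such that $x^{(L)}=x$ for all $K$-sparse $x$ and $x^{(0)}$. Let $M_K(N)$ be the least $M$ for which such a pair exists.

The analysis in [5] assumes

$$G_{ii}=1\quad(i\in\Omega),\qquad \tilde\mu_1(K)+\tilde\mu_1(K-1)<1,\tag{3}$$

where $\tilde\mu_1(k)=\max_{|T|=k}\max_{i\notin T}\sum_{j\in T}|G_{ij}|$ is the cross cumulative coherence.

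Draw an arc $j\to i$ whenever $E_{ij}\ne0$. We call a square matrix $G=I-E$ *$K$-acyclic* if this digraph has no closed walk of length $1,\dots,K$. In particular, such a matrix has unit diagonal. The property passes to principal submatrices.

**Theorem 1:** (a) If a pair is $K$-terminating, then $G$ is $K$-acyclic.

(b) Assume (3). On each 0–1 signal of weight $k\le K$, run (2) with $H_k$ from $x^{(0)}=0$. All these runs reach their signals in finitely many steps if and only if $G$ is $K$-acyclic. In that case $k$ steps suffice, and if $M<N$, some signal of weight $K$ needs exactly $K$ steps.

**Proof:** A shortest directed cycle has no chord. If $T$ is its vertex set, then $E_{TT}$ has exactly one nonzero entry in each row and column, so $\det E_{TT}\ne0$.

(a) Let $|S|=K$, let $x$ be the indicator vector of $S$, and let $x^{(0)}=x+\delta h$ with $h$ supported on $S$. For small $\delta>0$, the first $L$ steps all retain $S$. The error on $S$ is then $\delta E_{SS}^Lh_S$, so $E_{SS}$ is nilpotent. Its characteristic polynomial gives

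$$\sum_{T\subset S,\ |T|=j}\det E_{TT}=0\qquad(1\le j\le K).$$

By Gottlieb's theorem [9], the inclusion matrix of $j$-subsets against $K$-subsets of an $N$-set has real rank $\binom Nj$ when $j\le K\le N-j$. Hence all principal minors of $E$ of orders $1,\dots,K$ vanish. This excludes cycles of length at most $K$.

(b) Let $S$ be the support of the signal. Suppose the current error is supported on $S$ and has entries of magnitude at most one, as it does at the start. The argument of $H_k$ then has magnitude at least $1-\tilde\mu_1(K-1)$ on $S$, and at most $\tilde\mu_1(K)$ elsewhere. Thus $S$ is retained, and the new error has the same two properties. By induction,

$$x_S^{(l)}=\mathbf 1-E_{SS}^{\,l}\mathbf 1.\tag{4}$$

If $G$ is $K$-acyclic, then $E_{SS}$ is strictly triangular after reordering, so $E_{SS}^k=0$. Otherwise, take $S$ to be a shortest cycle. Then $E_{SS}$ is invertible and the error never vanishes.

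Finally, suppose $G$ is $K$-acyclic and $M<N$. Since $G$ is singular, its digraph has a cycle. Any $K$ consecutive vertices of a shortest cycle induce a path. For this set $S$, the matrix $E_{SS}^{K-1}$ has exactly one nonzero entry, so $x^{(K-1)}\ne x$. ∎

Theorem 1 rules out the usual sensing dictionaries. Suppose $\Psi=B\Phi D$ with $B$ symmetric and $D$ diagonal. This covers $\Psi=\Phi$, as well as the Frobenius-optimal choice in [5, Eq. (18)], where $B=(\Phi\Phi^T)^{-1}$. If $G$ has unit diagonal, then $D$ is invertible and the zero pattern of $G$ is symmetric. Every arc then lies on a cycle of length two. Termination therefore forces $G=I$, and so $M\ge N$.

## 3. A SENSING DICTIONARY WITHOUT SHORT CYCLES

We first construct matrices of low rank, without regard to coherence.

**Theorem 2:** For every $n\ge1$ there is a $K$-acyclic $n\times n$ matrix with entries in $\{0,1,-1\}$ and rank at most

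$$\min\left\{K\lceil n^{1/K}\rceil^{K-1},\ 6n^{1-1/(2K)}\right\}.\tag{5}$$

**Proof:** *First construction.* Let $Q=\lceil n^{1/K}\rceil$. Let $J$ be the $Q\times Q$ all-ones matrix and $U$ its strictly upper triangular part. Define matrices indexed by $\{1,\dots,Q\}^k$ by

$$G_1=J,\qquad G_{k+1}=J\otimes I-U\otimes G_k.\tag{6}$$

Since $\operatorname{rank}G_{k+1}\le Q^k+Q\operatorname{rank}G_k$, we have $\operatorname{rank}G_k\le kQ^{k-1}$. The matrices $E_k=I-G_k$ satisfy

$$E_{k+1}=-U^T\otimes I-U\otimes E_k.\tag{7}$$

The two terms have disjoint supports and zero diagonal, so all entries of $G_k$ lie in $\{0,1,-1\}$.

Call $i-j\in\mathbb Z^k$ the *displacement* of the arc $j\to i$. We prove the following by induction on $k$.

(∗) The displacements of any list of between $1$ and $k$ arcs of $E_k$, with repetitions allowed, have nonzero sum.

For $k=1$ this holds because $E_1$ has zero diagonal. Suppose a nonempty list of at most $k+1$ arcs of $E_{k+1}$ has sum zero. The first coordinate of a displacement is positive for arcs from the first term of (7), and negative for arcs from the second. Both kinds must occur, so there are between $1$ and $k$ arcs of the second kind. Only these contribute to the remaining coordinates, where they give arcs of $E_k$ with sum zero. This is a contradiction.

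The displacements along a closed walk sum to zero, so $G_K$ is $K$-acyclic. Take any principal submatrix of order $n$.

*Second construction.* Put $s=\lceil(2n)^{1-1/(2K)}\rceil$ and $d=s^{1/(2K-1)}$, so that $sd=d^{2K}\ge2n$. We need a bipartite graph with $s$ vertices on each side, $n$ edges, and no cycle of length at most $2K$.

If $d<2$, a matching will do. Otherwise we use Erdős's deletion method. Include each edge independently with probability $d/s$. The expected number of edges is $sd$, and the expected number of short cycles is at most $\sum_{j=2}^K d^{2j}/4\le sd/3$. For some outcome, deleting one edge from each short cycle leaves at least $2sd/3\ge n$ edges. Keep $n$ of them.

Let $J_1$ and $J_2$ be the 0–1 matrices, indexed by edges, that record equality of left ends and of right ends. Each has rank at most $s$. Set $E=(J_1-I)(J_2-I)$. Then

$$I-E=J_1(I-J_2)+J_2$$

has rank at most $2s\le6n^{1-1/(2K)}$. The entries of $E$ are $0$ or $1$, because an edge is determined by its ends.

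A closed walk of length $k$ in $E$ gives a cyclic list of $2k$ edges. Consecutive edges in the list are distinct and share alternately a left and a right end. These edges form a subgraph of minimum degree at least two, which contains a cycle of length at most $2k$. Hence $k>K$. ∎

In the second construction, $E$ is the two-step non-backtracking operator of the graph. Its large fixed space is familiar from the Ihara–Bass formula [10]. This construction is useful when $K$ grows with $n$.

Two obstacles remain. The off-diagonal entries are too large for thresholding. Also, wrongly selected atoms could carry the error along arbitrarily long paths. We deal with the second obstacle by adding *guard atoms*, which attract the wrong selections and pass no error on. We require a partition $\Omega=\mathcal O\cup\mathcal W$ into ordinary and guard atoms with three properties.

- **(A1)** $G_{\mathcal{OO}}$ is $K$-acyclic, and $|E_{ij}|\le 1/(32K^2)$ for $i,j\in\mathcal O$.
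- **(A2)** The columns of $E$ indexed by $\mathcal W$ vanish, and $E_{wj}\in\{0,1/(8K)\}$ for $w\in\mathcal W$, $j\in\mathcal O$.
- **(A3)** Whenever $j\in T\subset\mathcal O$ and $|T|\le2K$, at least $2K$ guards $w$ have $E_{wj}\ne0$ and $E_{wi}=0$ for all $i\in T\setminus\{j\}$.

No arc leaves a guard, so such a matrix $G$ is $K$-acyclic. It also satisfies (3).

**Theorem 3:** There is a pair for which either $\Phi=\Psi=I$ or (A1)–(A3) hold, and

$$M\le\min\left\{C_K\,N\left(\frac{\ln N}{N}\right)^{1/K},\ 300\,N\left(\frac{\ln N}{N}\right)^{1/(2K)}\right\},\tag{8}$$

where $C_K$ depends only on $K$.

**Proof:** Put $\mu=1/(32K^2)$, and let $m$ be the least power of two with $m\ge6\mu^{-2}\ln N$. Then

$$m\le12288K^4\ln N\le22^{2K}\ln N.\tag{9}$$

If $N<2m$, the identity pair satisfies (8). Assume $N\ge2m$.

*Guard atoms.* We use a random superimposed code, a notion due to Kautz and Singleton [11]. Choose $t=\lceil11K^2\ln N\rceil$ independent subsets of $\Omega$, each containing every element independently with probability $1/(2K)$. If $j\in T$ and $|T|\le2K$, one such subset meets $T$ exactly in $\{j\}$ with probability at least $1/(2eK)$.

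There are at most $N^{2K}$ choices of $(T,j)$, and $N^{2K}e^{-t/(2eK)}<1$. Hence some family of $t$ subsets serves all choices. Assign $2K$ guards to each subset, and let $\mathcal O$ consist of the remaining $N-2Kt$ indices. For $j\in\mathcal O$, set $E_{wj}=1/(8K)$ if $j$ belongs to the subset of $w$, and zero otherwise. Set the guard columns of $E$ to zero. This gives (A2) and (A3), with $|\mathcal W|+1\le m$.

*Ordinary atoms.* Let $Z$ be a matrix from Theorem 2, of order $n=\lceil N/m\rceil\le 2N/m$ and rank $r$. Let $F$ be a Hadamard matrix of order $m$. For $1\le a\le n$, put $V_a=D_aF/\sqrt m$, where the $D_a$ are diagonal with independent uniform signs.

The block matrix with blocks $Z_{ab}V_a^TV_b$ is orthogonally similar to $Z\otimes I_m$, so its rank is $rm$. Its diagonal blocks are identities, and each of its arcs projects to an arc of $Z$. It is therefore $K$-acyclic. Let $G_{\mathcal{OO}}$ be its leading principal submatrix of order $|\mathcal O|$.

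For $a\ne b$, each entry of $V_a^TV_b$ is an average of $m$ independent signs. By Hoeffding's inequality, (A1) fails with probability at most $2N^2e^{-m\mu^2/2}\le2/N<1$. Fix signs for which it holds.

*Factorization.* The matrix $G$ has rank at most $rm+|\mathcal W|$. Write $G=X^TY$, where $X$ and $Y$ have that many rows, and rescale so that the columns of $Y$ have norm at most one. Append a row to $Y$ that makes all its columns unit vectors, and append a zero row to $X$. This gives $\Phi$ and $\Psi$ with $M\le m(r+1)$.

The two constructions in Theorem 2 now yield, respectively,

$$M\le(K2^K+1)N(m/N)^{1/K}\qquad\text{and}\qquad M\le13N(m/N)^{1/(2K)}.$$

Together with (9), these prove (8). ∎

## 4. CONVERGENCE ANALYSIS

By Theorem 1(b), the pairs above recover 0–1 signals of weight $K$ from the zero start in at most $K$ steps. We now allow arbitrary amplitudes, arbitrary sparse starts, and noise.

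**Theorem 4:** Assume (A1)–(A3). Let $x$ and $x^{(0)}$ be $K$-sparse, let $y=\Phi x+v$, and put $\eta=\|\Psi^Tv\|_\infty$. Then the iteration (1) satisfies

$$\|x^{(l)}-x\|_\infty\le17K\eta\qquad\text{for all } l\ge L=K^2+K+2.\tag{10}$$

In particular, the pair is $K$-terminating.

**Proof:** Let $\Lambda$ be the support of $x$, and put $S=\Lambda\cap\mathcal O$ and $\xi=\Psi^Tv$. Let $h^{(l)}$ agree with $x^{(l)}-x$ on $\mathcal O$ and vanish on $\mathcal W$. Put $a_l=\|h^{(l)}\|_\infty$. By (A2), the vector thresholded at step $l+1$ is

$$u=x+Eh^{(l)}+\xi.$$

Since $h^{(l)}$ is $2K$-sparse, we have $\|u-x\|_\infty\le a_l/4+\eta$.

Call $i\in\Lambda$ *missed* at a step if it is not retained. In that case some retained index $j$ lies outside $\Lambda$, and $|u_i|\le|u_j|\le a_l/4+\eta$. Thus $|x_i|\le a_l/2+2\eta$, and consequently

$$\|x^{(l+1)}-x\|_\infty\le a_l/2+2\eta.\tag{11}$$

If $a_l\le32K\eta$ for some $l<L$, then (11) bounds all later errors by $(16K+2)\eta\le17K\eta$. It remains to derive a contradiction from

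$$a_l>32K\eta\qquad(0\le l<L).\tag{12}$$

Under (12), we have $\eta<a_l/64$, so (11) gives

$$a_{l+1}\le\|x^{(l+1)}-x\|_\infty\le\tfrac23a_l\qquad(0\le l<L).\tag{13}$$

We first show that every wrongly selected atom is a guard. Apply (A3) to the support of $h^{(l)}$ and an index at which its magnitude is $a_l$. At least $K$ of the resulting guards lie outside $\Lambda$, and they satisfy

$$|u_w|\ge\frac{a_l}{8K}-\eta.$$

By (A1), every ordinary index $i\notin\Lambda$ satisfies $|u_i|\le a_l/(16K)+\eta$. This is strictly smaller by (12), so no such index is retained. Hence $h^{(l)}$ is supported on $S$ for $1\le l\le L$.

Let $P_l$ be the diagonal projection of $\mathbb R^S$ onto the indices retained at step $l$. For $2\le l\le L$, we obtain

$$h_S^{(l)}=P_lE_{SS}h_S^{(l-1)}+P_l\xi_S-(I-P_l)x_S.\tag{14}$$

Since $|S|\le K$, one ordering of $S$ makes all the matrices $P_lE_{SS}$ strictly triangular. Any product of $K$ of them is therefore zero. Each has $\ell_\infty$ operator norm at most $1/(32K)\le1/64$.

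Let $b_l$ be the largest $|x_i|$ over indices $i\in S$ missed at one of the steps $l,\dots,L$, with $b_l=0$ if there are none. For $2\le l\le L-K$, apply (14) at the $K$ steps $l,\dots,l+K-1$. The term containing $h^{(l-1)}$ vanishes, and summing the other terms gives

$$a_{l+K-1}\le\tfrac{64}{63}(b_l+\eta).$$

Since $\eta<a_{l+K-1}/64$, it follows that

$$0<a_{l+K-1}\le\tfrac{32}{31}b_l.\tag{15}$$

By (13), an entry missed at any of the steps $l+K,\dots,L$ has magnitude at most $\frac23a_{l+K-1}$. Hence (15) gives $b_l>0$ and $b_{l+K}<b_l$. As $L-K=K^2+2$, we conclude that

$$b_2>b_{K+2}>\dots>b_{K^2+2}>0.$$

These are $K+1$ distinct magnitudes of nonzero entries of the $K$-sparse vector $x$, which is impossible. ∎

The bound (10) has no term depending on the signal or the start. Theorems 3 and 4 show that $M_K(N)$ is at most the right-hand side of (8).

## 5. LOWER BOUNDS ON THE NUMBER OF MEASUREMENTS

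By Theorem 1, lower bounds for $K$-acyclic matrices apply to all $K$-terminating pairs. Under (3), they also apply when termination is required only for 0–1 signals from the zero start, as in Theorem 1(b).

The first bound below is that of [6]. The second uses Seymour's region-growing method [12]. Up to the constant in the exponent, the required statement about digraphs also follows from [13, Theorem 2.2]. We include a short proof.

**Theorem 5:** If $G=\Psi^T\Phi$ is $K$-acyclic, then

$$M\ge\max\left\{\sqrt N,\ N^{1-\varepsilon}\right\},\qquad\varepsilon=\frac{\ln(4\ln N)}{\lfloor K/2\rfloor}.\tag{16}$$

**Proof:** The entrywise product of $G$ and $G^T$ is the identity, and its rank is at most $M^2$. This proves the first bound.

For the second, we may assume $\varepsilon<1$. Put $\alpha=1-\varepsilon$ and $\rho=\lfloor K/2\rfloor$. We show by induction that every set $T\subset\Omega$ of size $n$ contains at least $n^\alpha$ vertices inducing no cycle. This suffices, because the corresponding submatrix of $G$ is triangular after reordering, with unit diagonal.

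The cases $n\le1$ are clear. Let $n\ge2$, fix a vertex of $T$, and work in the digraph induced on $T$. The out-ball and in-ball of radius $\rho$ about this vertex meet only at their centre. One of them therefore has at most $(n+1)/2\le3n/4$ vertices. Reversing all arcs if necessary, assume it is the out-ball.

Let $B_j$ be the out-ball of radius $j$, and put $p_j=|B_j|/n$. If $p_{j+1}>p_j^\alpha$ for all $j<\rho$, then

$$\ln(1/p_\rho)<\alpha^\rho\ln n\le e^{-\varepsilon\rho}\ln N=\tfrac14<\ln\tfrac43,$$

which contradicts $p_\rho\le3/4$. Hence $p_{j+1}\le p_j^\alpha$ for some $j<\rho$.

No arc goes from $B_j$ to $T\setminus B_{j+1}$, and both are proper subsets of $T$. Apply the induction hypothesis to each. The union of the two resulting sets induces no cycle, and its size is at least

$$n^\alpha\left(p_j^\alpha+(1-p_{j+1})^\alpha\right)\ge n^\alpha.\qquad ∎$$

**Corollary 1:** We have $\sqrt N\le M_2(N)\le C_2\sqrt{N\ln N}$. For $2\le K\le N/2$ and $1\le M\le N/2$, a $K$-terminating $M\times N$ pair exists if

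$$K\le\frac{\ln N}{40\ln(N/M)},$$

and none exists if

$$K>\frac{3\ln N\,\ln(4\ln N)}{\ln(N/M)}.$$

**Proof:** The first claim combines (8) and (16). For existence, use the second bound in (8), together with $\ln(N/\ln N)\ge\frac12\ln N$ and $\ln(300N/M)\le10\ln(N/M)$. Append zero rows if needed. For nonexistence, use (16) and $K\le3\lfloor K/2\rfloor$. ∎

When the arcs have a translation structure, the exponent can be determined exactly. A *labelling* of $G$ in a finite abelian group $A$ is a map $\lambda:\Omega\to A$ such that

$$\sum_{t=1}^k\big(\lambda(i_t)-\lambda(j_t)\big)\ne0$$

for every list of arcs $j_t\to i_t$ with $1\le k\le K$, repetitions allowed.

For example, suppose $\Omega$ is an abelian group and the zero pattern of $G$ is translation invariant, as it is for a circulant matrix. If $G$ is $K$-acyclic, the identity map is a labelling. Indeed, arcs whose displacements sum to zero could be translated to form a closed walk.

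**Theorem 6:** If $G=\Psi^T\Phi$ has unit diagonal and a labelling in $A$, then

$$M\ge N|A|^{-1/K}.\tag{17}$$

In particular, every $K$-terminating pair with a translation-invariant zero pattern has $M\ge N^{1-1/K}$. For fixed $K$, the least $M$ among $K$-terminating pairs with a labelling in a group of order at most $(K+1)(2K)^KN$ is $N^{1-1/K+o(1)}$.

**Proof:** We use a tensor power, as in Haemers' rank bound for Shannon capacity [14]. For some $a\in A$, the set

$$X=\left\{(i_1,\dots,i_K)\in\Omega^K:\ \lambda(i_1)+\dots+\lambda(i_K)=a\right\}$$

has at least $N^K/|A|$ elements. Suppose two distinct tuples in $X$ give a nonzero entry of $G^{\otimes K}$. The positions where they differ give between $1$ and $K$ arcs whose label differences sum to zero, which is excluded. Thus $G^{\otimes K}$ restricted to $X$ is the identity, and $M^K\ge|X|$. This proves (17).

For the last claim, it suffices to label the pairs obtained in Theorem 3 from the matrices (6), since they satisfy the first bound in (8). Take $A=\mathbb Z_{KQ}^K\times\mathbb Z_{K+1}$, whose order is at most $(K+1)(2K)^KN$. Label an ordinary atom by $(z,0)$, where $z\in\{1,\dots,Q\}^K$ indexes its block. Label every guard by $(0,1)$.

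A list containing an arc into a guard has a nonzero sum in the last coordinate. For any other list, (∗) gives a nonzero sum in $\mathbb Z^K$. Its coordinates have magnitude less than $KQ$, so it remains nonzero in $A$. ∎

## 6. AN EXAMPLE

Let $K=2$, and let $\Phi\in\mathbb R^{11\times12}$ consist of the unit vectors pointing to the vertices of a regular simplex. This is a tight frame, so the sensing dictionary of [5] equals $\Phi$. By (4), both coefficients of a 0–1 signal of weight two equal $1-11^{-l}$ after $l$ steps. They never reach one.

Now split the atoms into three cyclically ordered groups of four. Put $E_{ij}=1/4$ when the group of $i$ follows that of $j$, and $E_{ij}=0$ otherwise. Then $G=I-E$ annihilates the all-ones vector, so $\Psi=\frac{11}{12}\Phi G^T$ satisfies $\Psi^T\Phi=G$.

This matrix is $2$-acyclic, and $\tilde\mu_1(2)+\tilde\mu_1(1)=3/4$. Two atoms in the same group are recovered in one step. For two atoms in different groups, the coefficients are $(1,3/4)$ after one step, up to order, and $(1,1)$ after two. The coherence has risen from $1/11$ to $1/4$, yet the iteration now ends exactly.

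## 7. CONCLUSIONS

With a jointly designed dictionary and sensing dictionary, a fixed number of TLI steps recovers all $K$-sparse vectors exactly from $N^{1-1/K+o(1)}$ noiseless measurements, for each fixed $K\ge2$. The exponent is optimal for $K=2$, and for every $K$ within the class of Theorem 6. For unrestricted pairs and fixed $K\ge3$, our bounds leave the exponent between $1/2$ and $1-1/K$. We also do not know whether the factor $\ln\ln N$ in Corollary 1 is needed.
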